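\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Null Normality for the\\ Adaptive Kernel Treatment Effect Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ADR-KTE test of Zenati, Bozkurt and Gretton compares two interventional outcome distributions using contextual bandit data. Their main theorem says that its statistic is asymptotically standard normal under the null. The published proof controls the absolute error of a sequential variance estimator, and imports a bound on martingale empirical processes to do so. We give an elementary proof that controls the relative error instead. One bracketing cover of the policy class, a Chernoff bound and a union bound then suffice, and the only result used without proof is the martingale central limit theorem. The argument covers every exploration rate and clipping rate in the original statement. It also makes the range of clipping rates explicit and allows exploration to decay faster.
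\end{abstract}

\section{INTRODUCTION}

When a bandit algorithm assigns treatments, the conditional variance of a doubly robust score depends on the history of the experiment, and an ordinary average of such scores need not have a Gaussian limit. A standard remedy divides each score by an estimate of its conditional standard deviation computed from earlier rounds \citep{luedtke2016,hadad2021,bibaut2021post}. \citet{zenati2026} use this remedy to test for distributional effects. Their statistic, ADR-KTE, learns a direction in a reproducing kernel Hilbert space (RKHS) from the first half of the data and sums the normalized projected scores over the second half. Their main result, Theorem~4.4 of that paper, is that this sum converges in law to $\mathcal N(0,1)$ under the null.

The difficulty lies in the variance estimator. It reweights past observations by the current policy, which was itself fitted to those observations, so some uniformity over the policy class is needed. The original proof splits the estimated moments into five pieces, controls them through the martingale empirical-process analysis of \citet{bibaut2021post}, and obtains a polynomial rate for the \emph{absolute} error. The central limit theorem, however, depends only on the \emph{ratio} of the true variance to its estimate. This ratio is easier to control, because the rare actions that inflate the error also inflate the variance.

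This observation leads to three results: \textit{i)} a finite-sample relative-error bound for the variance estimator, proved from brackets of a single width, with no chaining; \textit{ii)} null asymptotic normality for an explicit range of clipping rates; and \textit{iii)} a verification that this range contains the one in \citet{zenati2026}, which is stated through an unspecified exponent. Items \textit{i)} and \textit{ii)} form the whole proof. Item \textit{iii)} only compares the two statements.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:test} states the theorem, Section~\ref{sec:variance} states the variance bound behind it, and Section~\ref{sec:discussion} comments on scope. All proofs are in the appendix.

\section{RELATED WORKS}
\label{sec:related}

Embeddings of interventional distributions were introduced by \citet{muandet2021}, and \citet{martinez2023} built a doubly robust test from them for i.i.d.\ data. The adaptive test, its assumptions and its reduction to a scalar martingale are due to \citet{zenati2026}. Their variance estimator comes from \citet{bibaut2021post}, who analyze it by bounding the supremum of a martingale empirical process under bracketing entropy. Bounds of that kind are obtained by adaptive chaining \citep{ossiander1987,bibaut2020}. More recently, \citet[Theorem~4]{leiner2026} treat a similar estimator with a maximal inequality. They assume variances bounded away from zero, importance weights of order at most $T^{1/8}$ over $T$ rounds, and a sup-norm entropy exponent below $2$. \citet{whitehouse2026} allow any exploration exponent below $1$, for a different estimand and statistic. Neither result contains the theorem considered here.

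The tools we use are all known. Sandwiching by one finite family of brackets is the classical proof of the Glivenko--Cantelli theorem \citep[Theorem~19.4]{vaart1998}, and brackets made of predictable functions appear in \citet{bibaut2021risk}. Measuring brackets after taking square roots is familiar from Hellinger bracketing \citep{wong1995}. Our concentration lemma is a standard variant of the inequality of \citet{freedman1975}; see \citet{beygelzimer2011}. Multiplicative comparisons between empirical and expected inverse propensities, through such an inequality and a union bound, are used in the regret analyses of \citet{dudik2011} and \citet{agarwal2014}. Our contribution is to show that these tools, combined, reach the full range of exponents in the ADR-KTE theorem.

\section{PROBLEM STATEMENT}
\label{sec:problem}

\subsection{Adaptive data collection setting}

We observe $O_t=(X_t,A_t,Y_t)\in\cX\times\cA\times\cY$ for $t\ge1$ and write $\cF_t=\sigma(O_1,\dots,O_t)$. The policy $\pi_t$ is $\cF_{t-1}$-measurable and belongs to a fixed class $\Pi$. Given $\cF_{t-1}$, the observation is drawn in the order
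\[
X_t\sim P_X,\qquad A_t\sim\pi_t(\cdot\mid X_t),\qquad Y_t\sim P_{Y\mid X,A}(\cdot\mid X_t,A_t).
\]
The action set is discrete, with counting measure $\mu_\cA$, so $\pi_t(b\mid x)$ is the probability of action $b$.

\subsection{Target estimand}

Let $k_\cY$ be a bounded kernel on $\cY$, with RKHS $\cH$ and feature map $\phi$. The interventional mean embedding of an action $b$ is
\[
\eta(b):=\iint \phi(y)\,P_{Y\mid X,A}(dy\mid x,b)\,P_X(dx).
\]
For two distinct actions $a,a'$, the null hypothesis is $H_0:\eta(a)=\eta(a')$. Under sequential ignorability and with a characteristic kernel, as assumed by \citet{zenati2026}, this says that the two potential outcomes have the same law. Those two assumptions play no other part below.

\section{ADAPTIVE TEST STATISTIC}
\label{sec:test}

\subsection{Pilot witness and projected score}

The first $2n$ rounds are divided into $\cI_1=\{1,\dots,n\}$ and $\cI_2=\{n+1,\dots,2n\}$. Let $w_n\in\cH$ be any $\cF_n$-measurable unit vector. ADR-KTE takes the normalized average of the doubly robust RKHS scores over $\cI_1$, or a fixed unit vector if that average is zero.

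For $s\in\cI_2$, let $\widehat\mu_{s-1}:\cA\times\cX\to\cH$ be an $\cF_{s-1}$-measurable nuisance estimate. Define two functions of $o=(x,b,y)$:
\begin{align*}
R_s(o)&:=\big(\one\{b=a\}-\one\{b=a'\}\big)\,\big\langle w_n,\ \phi(y)-\widehat\mu_{s-1}(b,x)\big\rangle,\\
\Delta_s(o)&:=\big\langle w_n,\ \widehat\mu_{s-1}(a,x)-\widehat\mu_{s-1}(a',x)\big\rangle .
\end{align*}
Writing $\pi(o):=\pi(b\mid x)$, the projected doubly robust score of round $s$, evaluated under the policy of round $t$, is
\[
\check\xi_{s,t}:=\frac{R_s(O_s)}{\pi_t(O_s)}+\Delta_s(O_s),
\qquad\text{and we set}\qquad \xi_t:=\check\xi_{t,t}.
\]

\subsection{Sequential standard deviation estimation}

For $t\in\cI_2$, let $\sigma_t^2:=\Var(\xi_t\mid\cF_{t-1})$, $S_t:=\{n+1,\dots,t-1\}$ and $m_t:=|S_t|$. The estimator starts from $\widehat\sigma_{n+1}:=1$, and for $t\ge n+2$ it is
\[
\widehat\sigma_t^2:=\big(\widehat M_{2,t}-\widehat M_{1,t}^2\big)_+,
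\qquad
\widehat M_{i,t}:=\frac1{m_t}\sum_{s\in S_t}\frac{\pi_t(O_s)}{\pi_s(O_s)}\,(\check\xi_{s,t})^i,\quad i=1,2.
\]
Given a clipping level $\epsilon_n>0$, the statistic is
\[
T_n:=\frac1{\sqrt n}\sum_{t\in\cI_2}\frac{\xi_t}{\widetilde\sigma_t},
\qquad \widetilde\sigma_t:=\widehat\sigma_t\vee\epsilon_n. \tag{ADR-KTE}
\]

\subsection{Null asymptotic normality}

Each of the following is a hypothesis of Theorem~4.4 in \citet{zenati2026}.

\begin{assum}[Boundedness]\label{as:bounded}
There are constants $\kappa,B_\mu$ with $k_\cY(y,y)\le\kappa$ for all $y$ and, almost surely, $\|\widehat\mu_{t-1}(b,x)\|_\cH\le B_\mu$ for all $t,b,x$.
\end{assum}

\begin{assum}[Exploration floor]\label{as:floor}
For some $c_\pi>0$ and $\alpha\ge0$, we have $\pi_t(b\mid x)\ge c_\pi t^{-\alpha}$ for all $t$, all $b$, and all $x$ outside a $P_X$-null set.
\end{assum}

The null set is understood to be nonrandom, since the statistic evaluates $\pi_t$ at earlier contexts; the original proof uses the floor at every $x$. We remove this set from $\cX$. The floor also gives $|\cA|\le1/c_\pi$.

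\begin{assum}[Nuisance stabilization]\label{as:nuisance}
For some function $\mu_\infty$ and some $\beta>0$, almost surely $\|\widehat\mu_{t-1}-\mu_\infty\|_{L_2(P_X\times\mu_\cA;\cH)}=O(t^{-\beta})$.
\end{assum}

\begin{assum}[Policy entropy]\label{as:entropy}
There are a positive reference policy $\pi_{\rm ref}$ and constants $C_\Pi,p>0$ with the following property. For each $r\in(0,1]$, the ratios $\pi/\pi_{\rm ref}$, $\pi\in\Pi$, are covered by at most $\exp(C_\Pi r^{-p})$ pointwise brackets $[g^-,g^+]$ satisfying
\[
\E_{X\sim P_X}\sum_{b\in\cA}(g^+-g^-)^2(b,X)\,\pi_{\rm ref}(b\mid X)\le r^2 .
\]
\end{assum}

\begin{assum}[Negligible clipping]\label{as:clip}
$n^{-1}\sum_{t\in\cI_2}\one\{\sigma_t\le2\epsilon_n\}\to0$ in probability.
\end{assum}

\begin{thm}[Null asymptotic normality]\label{thm:clt}
Let Assumptions~\ref{as:bounded}--\ref{as:clip} hold with $\epsilon_n=n^{-\rho}$, where
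\begin{equation}\label{eq:range}
0<\rho<\rho_\star:=\min\left\{\beta-\frac\alpha2,\ \frac{1-(2+3p/2)\alpha}{2+p}\right\}.
\end{equation}
Then, under $H_0$, $T_n$ converges in distribution to $\mathcal N(0,1)$.
\end{thm}

Appendix~\ref{app:clt} derives this from the variance bound of the next section. In place of \eqref{eq:range}, \citet{zenati2026} require
\begin{equation}\label{eq:oldrange}
\alpha<\min\left\{\frac1{3+p},\ \frac1{1+2p},\ \beta\right\},
\qquad
0<\rho<\min\left\{\frac{1-3\alpha}4,\ \frac\nu2\right\}.
\end{equation}
Here $\nu=\nu(\alpha,\beta,p)$ is the exponent in their Theorem~5.4, whose value is not given. Among other things, that theorem asserts that
\begin{equation}\label{eq:nu}
\frac1n\sum_{t\in\cI_2}\big|\widehat M_{2,t}-M_{2,t}\big|=O(n^{-\nu})\quad\text{a.s.},
\qquad M_{2,t}:=\E[\xi_t^2\mid\cF_{t-1}],
\end{equation}
with the convention $\widehat M_{2,n+1}=1$. Since $2+3p/2$ is the average of $3+p$ and $1+2p$, their condition on $\alpha$ already gives $\rho_\star>0$. Their clipping rates are covered as well, whatever the value of $\nu$.

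\begin{prop}[The original range is covered]\label{prop:range}
Let $\nu$ be any exponent such that \eqref{eq:nu} holds for every design satisfying the hypotheses of \citet[Theorem~5.4]{zenati2026} with parameters $(\alpha,\beta,p)$. Then \eqref{eq:oldrange} implies \eqref{eq:range}.
\end{prop}

Thus Theorem~\ref{thm:clt} contains their Theorem~4.4. The proposition is proved by two examples in Appendix~\ref{app:range}, and the proof of Theorem~\ref{thm:clt} does not use it.

\section{RELATIVE ERROR OF THE SEQUENTIAL VARIANCE ESTIMATOR}
\label{sec:variance}

We summarize the exploration floor and the drift of the nuisance on the second fold by
\[
\delta:=c_\pi(2n)^{-\alpha}\le1,
\qquad
d_n:=\max_{s,t\in\cI_2}\|\widehat\mu_{s-1}-\widehat\mu_{t-1}\|_{L_2(P_X\times\mu_\cA;\cH)}.
\]
The letter $C$ denotes constants that depend only on those in Assumptions~\ref{as:bounded}, \ref{as:floor} and~\ref{as:entropy}.

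\begin{thm}[Relative-error bound]\label{thm:variance}
Let Assumptions~\ref{as:bounded}, \ref{as:floor}, \ref{as:entropy} and $H_0$ hold, and fix $n\ge2$ and $r,\lambda\in(0,1]$. With probability at least $1-8/n$, for all $t\in\cI_2$,
\begin{equation}\label{eq:relative}
|\widehat\sigma_t^2-\sigma_t^2|\le3\lambda\sigma_t^2+e_t,
\qquad
e_t:=\frac C\lambda\left(\frac{r^2}{\delta^3}+\frac{d_n^2}{\delta}+\frac{r^{-p}+\log n}{\delta^2\,(t-n)}\right).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:variance}. The three terms of $e_t$ come from the bracket width $r$, the nuisance drift and the union bound.

\begin{rem}[Why one cover is enough]
Ignore logarithms, clipping and the nuisance. A bracket of width $r$ can move the variance by $r\delta^{-2}$, and the absolute sampling error over the cover is of order $(\delta^{-3}r^{-p}/n)^{1/2}$. Making both small requires $\alpha<1/(3+2p)$, which falls short of \eqref{eq:oldrange}. The standard deviation, on the other hand, is an $L_2$ norm, and the same bracket moves it by only $r\delta^{-3/2}$. Moreover, the summands of $\widehat M_{2,t}$ are nonnegative, so allowing a small relative error leaves an additive error of only $\delta^{-2}r^{-p}/n$. Both of these can be made small as soon as $\alpha<1/(2+3p/2)$.
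\end{rem}

\section{DISCUSSION}
\label{sec:discussion}

Working with relative error removes the empirical-process bound and the five-term decomposition from the analysis of ADR-KTE. Higher-moment estimates are also unnecessary, because the normalized increments are uniformly small. The range \eqref{eq:range} is nonempty whenever $\alpha<\min\{2\beta,\,2/(4+3p)\}$. For small $p$ and large $\beta$, this permits $\alpha$ close to $1/2$, whereas \eqref{eq:oldrange} needs $\alpha<1/3$. The original assumption that $\pi/\pi_{\rm ref}$ is uniformly bounded is not used.

We bypass the absolute rate \eqref{eq:nu} and do not reprove it, nor do we revisit the power of the test. We do not know whether $\rho_\star$ is the largest possible threshold for normality.

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2014)]{agarwal2014}
A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. \emph{ICML}, 2014. arXiv:1402.0555.

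\bibitem[Beygelzimer et~al.(2011)]{beygelzimer2011}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandit algorithms with supervised learning guarantees. \emph{AISTATS}, 2011. arXiv:1002.4058.

\bibitem[Bibaut et~al.(2020)]{bibaut2020}
A.~Bibaut, A.~Chambaz, and M.~van der Laan. Generalized policy elimination: An efficient algorithm for nonparametric contextual bandits. arXiv:2003.02873, 2020.

\bibitem[Bibaut et~al.(2021a)]{bibaut2021post}
A.~Bibaut, M.~Dimakopoulou, N.~Kallus, A.~Chambaz, and M.~van der Laan. Post-contextual-bandit inference. \emph{NeurIPS}, 2021. arXiv:2106.00418.

\bibitem[Bibaut et~al.(2021b)]{bibaut2021risk}
A.~Bibaut, A.~Chambaz, M.~Dimakopoulou, N.~Kallus, and M.~van der Laan. Risk minimization from adaptively collected data: Guarantees for supervised and policy learning. arXiv:2106.01723, 2021.

\bibitem[Dud\'ik et~al.(2011)]{dudik2011}
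M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, and T.~Zhang. Efficient optimal learning for contextual bandits. \emph{UAI}, 2011. arXiv:1106.2369.

\bibitem[Freedman(1975)]{freedman1975}
D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem[Hadad et~al.(2021)]{hadad2021}
V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager, and S.~Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS}, 118(15):e2014602118, 2021.

\bibitem[Hall and Heyde(1980)]{hall1980}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Leiner et~al.(2026)]{leiner2026}
J.~Leiner, A.~Bibaut, N.~Kallus, A.~Ramdas, and K.~Khamaru. Adaptive inference for functionals of M-estimands. arXiv:2609.39274, 2026.

\bibitem[Luedtke and van der Laan(2016)]{luedtke2016}
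A.~Luedtke and M.~van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44(2):713--742, 2016.

\bibitem[Martinez Taboada et~al.(2023)]{martinez2023}
D.~Martinez Taboada, A.~Ramdas, and E.~Kennedy. An efficient doubly-robust test for the kernel treatment effect. \emph{NeurIPS}, 2023.

\bibitem[Muandet et~al.(2021)]{muandet2021}
K.~Muandet, M.~Kanagawa, S.~Saengkyongam, and S.~Marukatat. Counterfactual mean embeddings. \emph{JMLR}, 22(162):1--71, 2021.

\bibitem[Ossiander(1987)]{ossiander1987}
M.~Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability}, 15(3):897--919, 1987.

\bibitem[van der Vaart(1998)]{vaart1998}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Whitehouse et~al.(2026)]{whitehouse2026}
J.~Whitehouse, E.~Brunskill, and V.~Syrgkanis. Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789, 2026.

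\bibitem[Wong and Shen(1995)]{wong1995}
W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23(2):339--362, 1995.

\bibitem[Zenati et~al.(2026)]{zenati2026}
H.~Zenati, B.~Bozkurt, and A.~Gretton. Kernel treatment effects with adaptively collected data. \emph{AISTATS}, 2026. arXiv:2510.10245.

\end{thebibliography}

\appendix

\section*{APPENDIX}

Appendix~\ref{app:background} records two martingale tools. Appendices~\ref{app:clt} and~\ref{app:variance} prove Theorems~\ref{thm:clt} and~\ref{thm:variance}. Appendix~\ref{app:range}, which is independent of the others, proves Proposition~\ref{prop:range}.

\section{BACKGROUND}
\label{app:background}

\begin{thm}[Martingale CLT; a special case of {\citealp[Corollary~3.1]{hall1980}}]\label{thm:mclt}
For each $n$, let $(Z_{n,t})_{t\in\cI_2}$ be martingale differences with respect to $(\cF_t)$. Suppose that $|Z_{n,t}|\le b_n$ for constants $b_n\to0$, and that $\sum_t\E[Z_{n,t}^2\mid\cF_{t-1}]\to1$ in probability. Then $\sum_tZ_{n,t}$ converges in distribution to $\mathcal N(0,1)$.
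\end{thm}

\begin{lem}[Chernoff bounds]\label{lem:chernoff}
Let $Z_1,\dots,Z_m$ be adapted to a filtration $(\mathcal G_s)$. Put $\bar Z=m^{-1}\sum_sZ_s$ and $V=m^{-1}\sum_s\E[Z_s\mid\mathcal G_{s-1}]$, and fix $B,L>0$ and $\lambda\in(0,1]$. Each of the following bounds holds with probability at least $1-2e^{-L}$:
\begin{align*}
\textup{(i)}\quad&|\bar Z-V|\le\lambda V+BL/(\lambda m), &&\text{if all } Z_s\in[0,B];\\
\textup{(ii)}\quad&|\bar Z-V|\le4B\sqrt{L/m}, &&\text{if all } Z_s\in[-B,B].
\end{align*}
\end{lem}

\begin{proof}
For (i), rescale so that $B=1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $Z_s^2\le Z_s$,
\[
\E[e^{\pm\lambda Z_s}\mid\mathcal G_{s-1}]\le\exp\big((\pm\lambda+\lambda^2)\E[Z_s\mid\mathcal G_{s-1}]\big).
\]
Iterating gives $\E\exp\big(\pm\lambda m(\bar Z-V)-\lambda^2mV\big)\le1$, and Markov's inequality yields (i). Part (ii) is trivial if $L>m$. Otherwise, apply (i) to $Z_s+B\in[0,2B]$ with $\lambda=\sqrt{L/m}$.
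\end{proof}

\section{PROOF FOR THE ADAPTIVE TEST}
\label{app:clt}

\subsection{Change of measure}

Let $Q(dx,db,dy):=P_X(dx)\,\mu_\cA(db)\,P_{Y\mid X,A}(dy\mid x,b)$. This measure has mass $|\cA|\le C$, and we write $\|\cdot\|$ for the norm of $L_2(Q)$. When $g$ is a random function, $Qg$ integrates over its argument only. If $g$ is bounded and $\cF_{s-1}$-measurable, the sampling scheme gives
\begin{equation}\label{eq:is}
\E\big[g(O_s)/\pi_s(O_s)\,\big|\,\cF_{s-1}\big]=Qg.
\end{equation}
The function $\Delta_s$ depends only on $x$, so $Q(\pi\Delta_s)=P_X\Delta_s$ for every policy $\pi$. Also, $QR_s=\langle w_n,\eta(a)-\eta(a')\rangle-P_X\Delta_s$. Hence, under $H_0$ and on every sample path,
\begin{equation}\label{eq:dr}
Q(R_s+\pi\Delta_s)=0\qquad\text{for all policies }\pi.
\end{equation}
By \eqref{eq:is} and \eqref{eq:dr}, $\E[\xi_t\mid\cF_{t-1}]=0$. Assumption~\ref{as:bounded} gives $|R_s|,|\Delta_s|\le C$, and therefore $|\xi_t|\le C/\delta$.

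\subsection{Proof of the null theorem}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Condition \eqref{eq:range} says that
\begin{equation}\label{eq:exponents}
\alpha+2\rho<2\beta
\qquad\text{and}\qquad
2\alpha+2\rho+p(\rho+3\alpha/2)<1.
\end{equation}
Since $\widetilde\sigma_t$ is $\cF_{t-1}$-measurable, the summands $\xi_t/(\sqrt n\,\widetilde\sigma_t)$ of $T_n$ are martingale differences. They are bounded by $Cn^{\alpha+\rho-1/2}$, which tends to zero by \eqref{eq:exponents}. By Theorem~\ref{thm:mclt}, it remains to show that $n^{-1}\sum_{t\in\cI_2}\sigma_t^2/\widetilde\sigma_t^2\to1$ in probability.

Apply Theorem~\ref{thm:variance} with $\lambda=1/\log n$ and $r=\lambda\,\delta^{3/2}\epsilon_n$, for $n$ so large that $3\lambda\le1/2$. On the event \eqref{eq:relative}, substituting $\sigma_t^2\le\widehat\sigma_t^2+|\widehat\sigma_t^2-\sigma_t^2|$ on the right gives
$|\widehat\sigma_t^2-\sigma_t^2|\le6\lambda\widehat\sigma_t^2+2e_t$.
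The map $v\mapsto v\vee\epsilon_n^2$ is $1$-Lipschitz, so
\[
|\widetilde\sigma_t^2-\sigma_t^2|\le|\widehat\sigma_t^2-\sigma_t^2|+\epsilon_n^2\,\one\{\sigma_t\le\epsilon_n\}.
\]
Dividing by $\widetilde\sigma_t^2=\widehat\sigma_t^2\vee\epsilon_n^2$, we obtain
\[
\left|\frac{\sigma_t^2}{\widetilde\sigma_t^2}-1\right|\le6\lambda+\frac{2e_t}{\epsilon_n^2}+\one\{\sigma_t\le\epsilon_n\}.
\]
Now average over $t\in\cI_2$. The first term tends to zero, and the average of the last tends to zero in probability by Assumption~\ref{as:clip}. For the middle term, $\sum_{t\in\cI_2}(t-n)^{-1}\le1+\log n$ gives
\[
\frac1n\sum_{t\in\cI_2}\frac{e_t}{\epsilon_n^2}
\le C\left(\frac1{\log n}+n^{\alpha+2\rho}d_n^2\log n+n^{2\alpha+2\rho+p(\rho+3\alpha/2)-1}(\log n)^{p+3}\right).
\]
Assumption~\ref{as:nuisance} implies $d_n=O(n^{-\beta})$ almost surely, so the right side tends to zero almost surely by \eqref{eq:exponents}. Since \eqref{eq:relative} holds with probability at least $1-8/n$, the proof is complete.
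\end{proof}

\section{PROOF OF THE RELATIVE-ERROR BOUND}
\label{app:variance}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
At $t=n+1$ we have $|\widehat\sigma_t^2-\sigma_t^2|\le C/\delta^2$, which suffices. So let $t\ge n+2$, and note that $m_t\ge(t-n)/2$. For a sequence of functions $g=(g_s)_{s\in\cI_2}$, write
\[
\widehat Q_tg:=\frac1{m_t}\sum_{s\in S_t}\frac{g_s(O_s)}{\pi_s(O_s)},
\qquad
\overline Q_tg:=\frac1{m_t}\sum_{s\in S_t}Qg_s .
\]
For a propensity value $z\in[\delta,1]$, define the following functions of $o$:
\[
f_s(z):=R_s+z\Delta_s,\qquad h_s(z):=|R_s+z\Delta_s|/\sqrt z .
\]
We write $f_s(\pi_t)$ and $h_s(\pi_t)$ when $z=\pi_t(o)$ is substituted at each point $o$. The definitions, \eqref{eq:is} and $\E[\xi_t\mid\cF_{t-1}]=0$ give
\begin{equation}\label{eq:moments}
\widehat M_{1,t}=\widehat Q_t\,f(\pi_t),\qquad
\widehat M_{2,t}=\widehat Q_t\,h(\pi_t)^2,\qquad
\sigma_t=\|h_t(\pi_t)\|.
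\end{equation}
For $z,z'\in[\delta,1]$ we have the pointwise bounds $|f_s(z)|\le C$, $h_s(z)^2\le C/\delta$ and
\begin{equation}\label{eq:lipschitz}
\begin{aligned}
|f_s(z)-f_s(z')|&\le C|z-z'|,\\
|h_s(z)-h_t(z')|&\le C\delta^{-3/2}|z-z'|+\delta^{-1/2}\big(|R_s-R_t|+|\Delta_s-\Delta_t|\big).
\end{aligned}
\end{equation}
Since $w_n$ is a unit vector, $\|R_s-R_t\|+\|\Delta_s-\Delta_t\|\le Cd_n$.

\medskip\noindent\textbf{One cover and a union bound.}
Take the brackets of width $r$ from Assumption~\ref{as:entropy}, multiply their endpoints by $\pi_{\rm ref}$, and truncate the results to $[\delta,1]$. Because $\pi_{\rm ref}^2\le\pi_{\rm ref}$, this gives nonrandom brackets $[\ell_j,u_j]$, $1\le j\le N$, with $\|u_j-\ell_j\|\le r$ and $\log N\le Cr^{-p}$. Every $\pi_t$ with $t\in\cI_2$ lies in one of them.

At each point $o$, let $f_{j,s}^-$ and $f_{j,s}^+$ be the minimum and maximum of $f_s(z)$ over $z\in[\ell_j(o),u_j(o)]$. Define $h_{j,s}^\pm$ from $h_s$ in the same way. For fixed $j$, these functions are $\cF_{s-1}$-measurable. Put $L=\log(Nn^2)$. Using \eqref{eq:is}, apply Lemma~\ref{lem:chernoff}(ii) with $B=C/\delta$ and Lemma~\ref{lem:chernoff}(i) with $B=C/\delta^2$. With probability at least $1-8Nne^{-L}=1-8/n$, for all $j$, all $t$ and both signs,
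\begin{align}
\big|(\widehat Q_t-\overline Q_t)f_j^\pm\big|&\le\frac C\delta\sqrt{\frac L{m_t}},\label{eq:first}\\
\big|(\widehat Q_t-\overline Q_t)(h_j^\pm)^2\big|&\le\lambda\,\overline Q_t(h_j^\pm)^2+\frac{CL}{\lambda\delta^2m_t}.\label{eq:second}
\end{align}
The rest of the argument is deterministic. On this event, fix $t$ and choose $j$ with $\ell_j\le\pi_t\le u_j$.

\medskip\noindent\textbf{First moment.}
By \eqref{eq:dr}, $Qf_s(\pi_t)=0$, so \eqref{eq:lipschitz} gives $|Qf_{j,s}^\pm|\le CQ(u_j-\ell_j)\le Cr$. By \eqref{eq:moments}, $\widehat M_{1,t}$ lies between $\widehat Q_tf_j^-$ and $\widehat Q_tf_j^+$. Hence \eqref{eq:first} yields
\begin{equation}\label{eq:M1}
\widehat M_{1,t}^2\le Cr^2+\frac{CL}{\delta^2m_t}.
\end{equation}

\medskip\noindent\textbf{Second moment.}
By \eqref{eq:moments}, \eqref{eq:lipschitz} and the triangle inequality in $L_2(Q)$, for every $s\in S_t$,
\[
\big|\,\|h_{j,s}^\pm\|-\sigma_t\big|\le D:=C\big(\delta^{-3/2}r+\delta^{-1/2}d_n\big).
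\]
Thus, for either sign, the average $V=\overline Q_t(h_j^\pm)^2$ satisfies
\[
|V-\sigma_t^2|\le2\sigma_tD+D^2\le\lambda\sigma_t^2+2D^2/\lambda .
\]
In \eqref{eq:second}, bound $\lambda V$ by $\lambda\sigma_t^2+|V-\sigma_t^2|$. Since $\widehat M_{2,t}$ lies between $\widehat Q_t(h_j^-)^2$ and $\widehat Q_t(h_j^+)^2$, we get
\begin{equation}\label{eq:M2}
|\widehat M_{2,t}-\sigma_t^2|\le3\lambda\sigma_t^2+\frac{4D^2}\lambda+\frac{CL}{\lambda\delta^2m_t}.
\end{equation}
Finally, $|\widehat\sigma_t^2-\sigma_t^2|\le|\widehat M_{2,t}-\sigma_t^2|+\widehat M_{1,t}^2$ and $L\le C(r^{-p}+\log n)$. Adding \eqref{eq:M1} and \eqref{eq:M2} proves \eqref{eq:relative}.
\end{proof}

\section{COMPARISON WITH THE ORIGINAL CLIPPING RANGE}
\label{app:range}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Assume \eqref{eq:oldrange}. We bound $\nu$ from above with two designs of a common form. Let $X$ be uniform on $[0,1]$, and let $\cY$ be a single point with $k_\cY=1$. Then $\cH=\mathbb R$, the kernel is characteristic, and ignorability and $H_0$ hold trivially. Take three actions, a uniform reference policy, and $\pi_t(a\mid x)=\pi_t(a'\mid x)=g_t(x)\le1/3$. All policy ratios are at most $3$. Let the nuisance $\widehat\mu_{t-1}$ be a constant $c_t\in[0,1]$. With $J_s=\one\{A_s\in\{a,a'\}\}$,
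\begin{equation}\label{eq:example}
M_{2,t}=2(1-c_t)^2\int_0^1\frac{dx}{g_t(x)},
\qquad
\widehat M_{2,t}=\frac1{m_t}\sum_{s\in S_t}\frac{(1-c_s)^2J_s}{g_s(X_s)\,g_t(X_s)}.
\end{equation}

\medskip\noindent\textbf{The nuisance exponent.}
We show that $\rho<\beta-\alpha/2$. Since $\alpha<\beta$, it suffices to prove $\rho<\beta/2$, and this is clear if $\beta\ge1$. For $\beta<1$, take $g_t=1/3$, with $c_t=t^{-\beta}$ for even $t$ and $c_t=0$ for odd $t$. Consecutive values of $M_{2,t}$ on $\cI_2$ differ by at least $6(2n)^{-\beta}$. Consecutive values of the running average $\widehat M_{2,t}$ differ by at most $9/m_t$. By the triangle inequality, the left side of \eqref{eq:nu} is at least a positive multiple of $n^{-\beta}$, minus $O(n^{-1}\log n)$. Hence $\nu\le\beta$ and $\rho<\beta/2$.

\medskip\noindent\textbf{The entropy exponent.}
Let $\rho_1>0$ be the second entry of the minimum in \eqref{eq:range}. To show $\rho<\rho_1$, we may assume that $\rho_1<(1-3\alpha)/4$, and it suffices to prove $\nu\le2\rho_1$. Take $c_t=0$. For each $n\in\{4,4^2,\dots\}$, set
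\[
q=n^{-\alpha}/3,\qquad \varepsilon=n^{-\rho_1},\qquad r=q^{3/2}\varepsilon,\qquad K=\lceil r^{-p}\rceil .
\]
The definition of $\rho_1$ gives $K\asymp nq^2\varepsilon^2$. Divide $[0,1]$ into $K$ equal cells. Use $g_t=q$ for $n<t\le3n/2$, and let $N_j$ count those rounds in which $J_t=1$ and $X_t$ lies in cell $j$. Then $N_j$ is binomial with parameters $n/2$ and $2q/K$. For $3n/2<t\le2n$, define $g_t$ on cell $j$ by
\[
1/g_t=1/q+rq^{-2}\,\one\{N_j>\E N_j\}.
\]
At all remaining times use $g_t=1/3$.

In block $n$ we have $\max\{q/2,\,q-r\}\le g_t\le q$, so the exploration floor holds. To check the entropy at a small scale $\tau$, note that $O(\log(1/\tau))$ blocks have $r>\tau$, and each contributes at most $2^{\lceil\tau^{-p}\rceil}$ possible policies. Every other $g_t$ is uniformly within $\tau$ of a constant, and $O(1/\tau)$ brackets of width $O(\tau)$ cover those. Thus Assumption~\ref{as:entropy} holds with exponent $p$.

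For $3n/2<t\le2n$, substitution in \eqref{eq:example} gives
\[
m_t(\widehat M_{2,t}-M_{2,t})=rq^{-3}U+W_t,
\qquad
U:=\sum_{j=1}^K(N_j-\E N_j)_+,\quad
W_t:=\sum_{s\in S_t}(\xi_s^2-M_{2,s}).
\]
The martingale $W_t$ satisfies $\E W_t^2\le16nq^{-3}$, which is $o(n^2\varepsilon^4)$ because $\rho_1<(1-3\alpha)/4$. Next, $\Var N_j\asymp nq/K\to\infty$, so the central limit theorem for binomials gives $\E U\gtrsim\sqrt{Knq}$. Cauchy--Schwarz gives $\E U^2\le K\sum_j\Var N_j\le Knq$. By the Paley--Zygmund inequality,
\[
\Pr\big(U\ge\tfrac12\E U\big)\ge\frac{(\E U)^2}{4\E U^2}\gtrsim1,
\]
and on this event $rq^{-3}U\gtrsim n\varepsilon^2$. Now sum over $3n/2<t\le2n$, using $m_t\le n$ and Markov's inequality for $\sum_t|W_t|$. With probability bounded away from zero along $n=4^i$, the left side of \eqref{eq:nu} is at least a positive multiple of $\varepsilon^2=n^{-2\rho_1}$. Therefore $\nu\le2\rho_1$.
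\end{proof}

\end{document}
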